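# Multimodality Non-rigid Registration of i.i.d. Images under Bounded Strain: An Exponential Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-rigid registration of two $d$-dimensional images related by an unknown conditional distribution of intensities. The moving image has i.i.d. pixels, the finitely many intensity bins have probabilities bounded below, and the deformation has bounded multiplicity and mean-square strain at most $S$. Such deformations have exponentially many configurations, so the counting criterion of Zhang and Rangarajan fails. We show that any positive mutual information $I$ nevertheless suffices. Given only $S$, $I$ and the fixed model bounds, a polynomial-time algorithm registers all but a prescribed fraction of the pixels to within $\exp(O(1+S/I^{2/d}))$, for all sufficiently large images. When $S/I^{2/d}$ is large and the moving image is wider than the fixed image by a factor $1+S/I^{1/d}$, this exponent is optimal up to a constant for $d\ge3$ and up to a logarithm for $d=2$, even among methods that know the likelihood. Finally, if the deformation is drawn from any prior on this class, a sample from the posterior formed with that prior and the histogram likelihood attains the same error bound and recovers the true mutual information. The maximum *a posteriori* estimate can fail at both tasks.

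## 1 Introduction

Non-rigid multimodality registration has two unknowns: the deformation and the relation between the intensities. Maximizing the empirical mutual information (EMI) [9], [16] handles the second by re-estimating it for every trial value of the first. The danger is that a flexible deformation can manufacture dependence. Indeed, two independent random binary images can be matched perfectly by an injective map with a sufficiently large Lipschitz constant [2].

Zhang and Rangarajan [17] addressed this danger in a Bayesian framework, with an estimated conditional density in place of the likelihood. They related the maximum *a posteriori* (MAP) estimate to the true mutual information under the condition $\log g(N)=o(N)$, where $g(N)$ counts the allowed configurations of the displacement field on $N$ pixels. They left open what happens when the field is restricted only through a deformation energy.

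A bound $S$ on the strain energy per pixel leaves $e^{cN}$ configurations, while the images carry at most $NI$ nats about the deformation. Counting therefore suggests a threshold in $I$ below which registration is impossible. We show that there is no such threshold. The balance between flexibility and information determines the accuracy instead, through the ratio

$$t=S/I^{2/d}. \tag{1}$$

Our results concern large i.i.d. images with bin probabilities bounded below, and deformations of bounded multiplicity.

1. An error of at most $Ce^{Ct}$ pixels, at all but a prescribed fraction of locations, is achievable in polynomial time without knowing the likelihood (Theorem 1). The bound does not grow with the image.
2. For large $t$ and a moving image wider by the factor $1+S/I^{1/d}$, every method has a worst-case error above $e^{ct}$ at most locations if $d\ge3$, and above $e^{ct/\log t}$ if $d=2$ (Theorem 2).
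3. For any correctly specified prior on this class, the Bayesian model of [17] needs no counting condition, provided its posterior is sampled rather than maximized (Theorem 3).

The reason for the first result is that a deformation must divide its strain among the levels of a resolution pyramid. The class as a whole is too rich at every level, but each member is nearly piecewise affine at one of the first $O(1+t)$ levels. The second result shows that a deformation can spend its strain so as to hide at all of these levels, up to the stated factors.

The closest guarantees that we know are those of Raman and Varshney [11], [12], who prove optimality properties of EMI maximization for i.i.d. images and polynomially many transformations. The unknown-channel model and its Bayesian marginalization appear in [13] and [18]. Cerri *et al.* [4] recently sampled a related posterior for dense 3D deformations and evaluated it experimentally. Recovery of a planted path from noisy images is studied in [7], [10]. To our knowledge, neither the absence of a threshold nor the law governed by (1) has been shown before. Our upper bound uses a discrete form of Dorronsoro's affine approximation theorem [6] and the decoupling device of [14]. The lower bound uses the idea of local nondeterminism [3], and its multiscale construction is similar in spirit to the recursive shifts used for edit distance in [1]. Theorem 3 uses Schwartz's testing argument [15] and the method of types [5].

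## 2 Strain and mutual information: Deriving the error law

### 2.1 Image model and conditional density estimation

Let $d\ge2$. The fixed image $Y$ lives on $\Omega=\{1,\dots,n\}^d$, with $N=n^d$. The moving image $X$ lives on $\Omega'=\{1,\dots,m\}^d$, with $n\le m\le n^2$. Intensities lie in $\{1,\dots,K\}$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

For a displacement field $u:\Omega\to\mathbb R^d$, put $\Phi(i)=i+u(i)$, and let $\varphi(i)=\varphi_u(i)$ be the nearest lattice point, with ties rounded up. The strain of $u$ is

$$\mathcal S(u)=\min_{H\in\mathbb R^{d\times d}}\frac1N\sum_{i\sim i'}\|u(i)-u(i')-H(i-i')\|^2, \tag{2}$$

where the sum is over neighboring pixels. Thus a global affine motion costs nothing. Fix $D\ge1$, and let $\Lambda(S)$ consist of the fields with $\mathcal S(u)\le S$ for which $\varphi$ maps $\Omega$ into $\Omega'$ and is at most $D$-to-one. For suitable $S$ and $D$, this includes all maps into $\Omega'$ with a given bi-Lipschitz constant.

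Let $P(a,b)$ be a joint distribution of intensities with marginals $q(a)$ and $p(b)$. The images have the law

$$\Pr\nolimits_{u,P}(X,Y)=\prod_{j\in\Omega'}p(X_j)\prod_{i\in\Omega}P(Y_i\mid X_{\varphi(i)}). \tag{3}$$

Write $I=I(P)$ for the true mutual information, $\Delta(a,b)=P(a,b)-q(a)p(b)$, and $\chi^2=\sum_{a,b}\Delta(a,b)^2/(q(a)p(b))$. Call $P$ *regular* if all its marginal probabilities are at least a fixed $p_0>0$. In that case $\log x\le x-1$ and Pinsker's inequality give

$$I\le\chi^2\le p_0^{-2}\min\{K^2\max|\Delta|^2,\ 2I\}. \tag{4}$$

The joint histogram of the pairs $(Y_i,X_{\varphi_u(i)})$ is denoted by $\hat P_u$, and $EMI(u)=I(\hat P_u)$.

Constants $C,c>0$ depend only on $d,K,D$. In the theorems and their proofs they may also depend on $p_0$ and on the exceptional fraction $\eta$. *With high probability* means with probability at least $1-e^{-c'N}$ for $n\ge n_0$. Here $c'$ and $n_0$ may depend on all fixed numerical parameters, but not on $m$, $u$, $P$ or a prior.

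### 2.2 Multiresolution non-rigid registration

Fix $0<\epsilon<1$ and a number of levels $J$, and let $L=\lceil\epsilon^{-2/d}\rceil$. At level $k\in\{1,\dots,J\}$ put

$$r=2^k,\qquad \ell=Lr,\qquad w=(2r+1)^d,\qquad \lambda=\epsilon/w.$$

Tile $\Omega$, apart from $o(N)$ boundary pixels, by $M=\lfloor n/\ell\rfloor^d$ cubes $Q_1,\dots,Q_M$ of side $\ell$, ordered so that consecutive cubes share a face. Note that

$$M/\lambda\le3^d\epsilon N. \tag{5}$$

A *candidate* $\psi$ of level $k$ equals, on each $Q_\nu$, an affine map $\psi_\nu(x)=z+H(x-c_\nu)$. Here $c_\nu$ is a fixed corner of $Q_\nu$, $z\in\frac r8\mathbb Z^d$, $H\in\frac r{8d\ell}\mathbb Z^{d\times d}$, and all entries are at most $n^3$ in absolute value. Its bending penalty is

$$B(\psi)=r^{-2}\sum_{\nu=2}^M\max_{i\in Q_\nu}|\psi_\nu(i)-\psi_{\nu-1}(i)|^2 .$$

The maximum of $|z+H(i-c_\nu)|$ on $Q_\nu$ is at least $c(|z|+\ell\max|H_{ab}|)$. Given $\psi_{\nu-1}$, the sum over $\psi_\nu$ of the corresponding factor of $e^{-B}$ is therefore bounded by a Gaussian sum over a fixed lattice. There are polynomially many choices of $\psi_1$, so for large $n$

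$$\sum_\psi e^{-B(\psi)}\le e^{CM}. \tag{6}$$

A *contrast* is a pair of bins $(a,b)$ together with a sign. For each contrast define

$$f_i=\pm(\mathbf 1[Y_i=a]-q(a)),\qquad g_j=\mathbf 1[X_j=b]-p(b),\qquad G(z)=\sum_{j\in\Omega',\,|j-z|\le r}g_j,$$

and $\gamma=\mathbb E f_ig_{\varphi(i)}=\pm\Delta(a,b)$. The window sum $G$ has at most $w$ terms. With sums over the tiled pixels, set

$$Z(\psi)=\sum_if_iG(\psi(i)),\quad V(\psi)=\sum_iG(\psi(i))^2,\quad T(\psi)=Z(\psi)-5D\lambda V(\psi)-\frac{B(\psi)}\lambda. \tag{7}$$

The computable objective $\hat T$ is obtained by replacing $p$ and $q$ with the histograms of $X$ and $Y$.

> **Multiresolution registration**
>
> For each level and each contrast, maximize $\hat T$ over the candidates.
>
> Let $\hat\psi$ attain the largest of these maxima.
>
> Return $\hat u(i)=\hat\psi(i)-i$ on the tiled pixels and zero elsewhere.

Each term of $\hat T$ involves at most two consecutive cubes. Dynamic programming along $Q_1,\dots,Q_M$ therefore finds the global maximum in polynomially many arithmetic operations.

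### 2.3 Accuracy of the maximizer in the general setting

Our first question is whether the error can stay bounded as the images grow, however weak their dependence.

**Theorem 1:** *Fix $0<\eta<1$, $S\ge0$ and $I_0>0$. There are $\epsilon$ and $J$ such that, for every $u\in\Lambda(S)$ and every regular $P$ with $I(P)\ge I_0$, with high probability*

$$|\hat u(i)-u(i)|\le C\exp\big(CS/I_0^{2/d}\big) \tag{8}$$

*at all but $\eta N$ pixels.*

The proof needs three lemmas. Let $\mathrm{hit}(\psi)$ be the number of tiled pixels with $|\psi(i)-\varphi(i)|\le r$, where $r$ belongs to the level of $\psi$.

**Lemma 1:** *For each fixed candidate and contrast, and every real $s$,*

$$\mathbb E\exp\{s(Z-\gamma\,\mathrm{hit})-5Ds^2(V+Nw)\}\le1. \tag{9}$$

**Proof:** The blocks $(X_j,(Y_i)_{\varphi(i)=j})$ are independent. Write $Z-\gamma\,\mathrm{hit}=Z_0+Z_1$, where $Z_0$ is the sum of $f_ig_{\varphi(i)}-\gamma$ over the hits, and $Z_1$ collects the products $f_ig_j$ with $j\ne\varphi(i)$. Hoeffding's lemma, applied to the blocks, gives $\mathbb Ee^{sZ_0}\le e^{Ds^2N/2}$.

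Take independent fair bits $\delta_j$. Let $G_i^\delta$ be the window sum at $\psi(i)$ restricted to the sites with $\delta_j=0$, and let $Z^\delta=\sum_i\delta_{\varphi(i)}f_iG_i^\delta$. Condition on $\delta$ and on the blocks with $\delta_j=0$. The remaining blocks contribute independent centered terms to $Z^\delta$, so Hoeffding's lemma and Cauchy–Schwarz give

$$\mathbb E\exp\Big\{4sZ^\delta-8Ds^2\sum_i(G_i^\delta)^2\Big\}\le1 .$$

Now $\mathbb E_\delta Z^\delta=Z_1/4$ and $\mathbb E_\delta(G_i^\delta)^2\le(G(\psi(i))^2+w)/4$. By Jensen's inequality,

$$\mathbb E\exp\{sZ_1-2Ds^2(V+Nw)\}\le1.$$

Apply the bounds for $Z_0$ and $Z_1$ at $2s$ and combine them by Cauchy–Schwarz. ∎

**Lemma 2:** *Let $0<\eta<1$ and $J\ge C(1+S\epsilon^{-4/d}/\eta)$. For large $n$, every $u\in\Lambda(S)$ has a candidate $\psi^*$, at some level $k\le J$, with*

$$\mathrm{hit}(\psi^*)\ge(1-\eta)N,\qquad B(\psi^*)\le CM,\qquad\sum_i|\psi^*(i)-\varphi(i)|^2\le r^2N. \tag{10}$$

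**Proof:** At each level let $F_\nu=Q_\nu\cup Q_{\nu+1}$, with $F_M=Q_M$. Let $a_\nu$ be the least-squares affine fit to $\Phi$ on $F_\nu$, and put

$$O_k=\sum_\nu\sum_{i\in F_\nu}\|\Phi(i)-a_\nu(i)\|^2.$$

Subtract an affine map from $\Phi$ to obtain $v$ with $\sum_{i\sim i'}\|v(i)-v(i')\|^2\le NS$. This does not change $O_k$.

Let $\partial_e$ denote the difference operator in coordinate direction $e$. The graph Laplacian of $\Omega$ is $\mathcal L=\sum_e\partial_e^*\partial_e$. Decompose $v$ into its eigencomponents $v_\mu$, so that $\sum_\mu\mu\|v_\mu\|^2\le NS$. Split $v=v^{\rm lo}+v^{\rm hi}$ at $\mu=\ell^{-2}$. Applying the discrete Poincaré inequality twice on each $F_\nu$, first to $\partial_ev^{\rm lo}$ and then to $v^{\rm lo}$ minus its mean slope, gives

$$O_k\le C\|v^{\rm hi}\|^2+C\ell^4\sum_{e,e'}\|\partial_e\partial_{e'}v^{\rm lo}\|^2 .$$

The last sum is at most $\|\mathcal Lv^{\rm lo}\|^2$. Indeed, $\|\partial_e\partial_{e'}h\|^2\le\langle\partial_e^*\partial_eh,\partial_{e'}^*\partial_{e'}h\rangle$ for every $h$, with equality if $e\ne e'$. Since $\ell$ doubles from level to level,

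$$\sum_{k=1}^J\frac{O_k}{\ell^2}\le C\sum_{\mu>0}\mu\|v_\mu\|^2\sum_{k=1}^J\min\Big\{\mu\ell^2,\frac1{\mu\ell^2}\Big\}\le CNS .$$

Hence some level has $O_k\le CNSL^2r^2/J\le\eta Nr^2/8$.

At this level, round the coefficients of $a_\nu$ to obtain $\psi^*_\nu$. They are $O(n^2)$ and hence admissible, and $|\psi_\nu^*-a_\nu|\le r/4$ on $F_\nu$. Also $|\varphi-\Phi|\le1/2\le r/4$, so $|\psi^*-\varphi|\le|a_\nu-\Phi|+r/2$ on $Q_\nu$. This gives the third assertion. It also shows that at most $4O_k/r^2\le\eta N/2$ tiled pixels are not hits, which gives the first.

The maximum square of an affine function on a cube is at most $C$ times its mean square. Applying this to $a_\nu-a_{\nu-1}$ on $Q_\nu$ yields $B(\psi^*)\le CM+CO_k/(r^2\ell^d)\le CM$. ∎

**Lemma 3:** *With $J$ and $\psi^*$ as in Lemma 2, there is a constant $C_0\ge1$ such that the following holds with high probability, for every $P$, regular or not. For all contrasts and all candidates $\psi$ of all levels,*

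$$\hat T(\psi)\le\gamma\,\mathrm{hit}(\psi)+C_0\epsilon N,\qquad\hat T(\psi^*)\ge\gamma\,\mathrm{hit}(\psi^*)-C_0\epsilon N. \tag{11}$$

**Proof:** Fix a level and a contrast. Multiply (9), at $s=\lambda$, by $e^{-B(\psi)}$ and sum over $\psi$. By (6) and Markov's inequality, with probability at least $1-e^{-M}$ all candidates satisfy

$$T(\psi)\le\gamma\,\mathrm{hit}(\psi)+5D\lambda Nw+CM/\lambda .$$

By (5), this is the first inequality for $T$.

For the second, (9) at $s=-\lambda$ shows that, with probability at least $1-e^{-M}$,

$$Z(\psi^*)\ge\gamma\,\mathrm{hit}(\psi^*)-5D\lambda(V(\psi^*)+Nw)-M/\lambda .$$

In view of (5) and (10), it remains to show $V(\psi^*)\le3Nw$. By (10), at most $N/w$ pixels have $|\psi^*-\varphi|>r\sqrt w$, and they contribute at most $Nw$. The contribution of the other pixels has mean at most $Nw$ and depends on at most $Nw$ of the $X_j$. Changing $X_j$ affects only terms with $|\varphi(i)-j|\le r+r\sqrt w$, whose number is bounded independently of $n$. The bounded differences inequality shows that this contribution is at most $2Nw$ with high probability.

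Finally, with high probability both marginal histograms are within $\epsilon/w$ of their means, for every level. This changes $f_i$ by at most $\epsilon/w$ and $G$ by at most $\epsilon$. Since $|G|\le w$, we get $|\hat T-T|\le C\epsilon N$ for all candidates. There are only finitely many levels and contrasts. ∎

**Proof of Theorem 1:** We may assume $I_0\le\log K$. By (4), $\gamma^*=\max|\Delta|\ge p_0\sqrt{I_0}/K$. Take $\epsilon=\eta p_0\sqrt{I_0}/(4C_0K)$, and take the least $J$ allowed by Lemma 2 with $\eta/2$ in place of $\eta$. Let $\hat\gamma$ belong to the winning contrast. Then (11) gives

$$\hat\gamma\,\mathrm{hit}(\hat\psi)\ge\gamma^*(1-\eta/2)N-2C_0\epsilon N\ge\gamma^*(1-\eta)N .$$

Since $\hat\gamma\le\gamma^*$, there are at least $(1-\eta)N$ hits. At each of them $|\hat u-u|\le2^J+1/2$, and $J\le C(1+S/I_0^{2/d})$. ∎

The same objective recovers the intensity model, with no lower bound on $I$.

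**Corollary 1:** *For fixed $S$ and $\delta>0$, there is an estimator $\tilde P(X,Y)$ such that $|\tilde P-P|\le\delta$ with high probability, for every $P$ and every $u\in\Lambda(S)$.*

**Proof:** By (11), for each contrast the number $\max\{0,\max_\psi\hat T(\psi)/N\}$ is within $\eta+C_0\epsilon$ of $\max\{0,\gamma\}$. The difference of these numbers for the two signs estimates $\Delta(a,b)$. Add the product of the marginal histograms, and take $\eta$ and $\epsilon$ small. ∎

### 2.4 A lower bound for every method

We next ask whether the exponential in (8) belongs to the algorithm or to the problem.

**Theorem 2:** *Fix $0<\eta<1$. Let $P$ be regular with $I>0$, and suppose $t=S/I^{2/d}\ge C$. Let $n$ be sufficiently large and $m\ge(1+S/I^{1/d})n$. Put*

$$R=e^{ct}\quad(d\ge3),\qquad R=e^{ct/\log t}\quad(d=2).$$

*For every estimator $\hat u$, even one that knows $P$ and $S$, there is $u\in\Lambda(S)$ with $\varphi_u$ injective for which the expected fraction of pixels with $|\hat u(i)-u(i)|\le R$ is at most $\eta$.*

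We hide a coarse random field beneath a rough one. Let $\tau=1$ for $d\ge3$ and $\tau=\log t$ for $d=2$, and set

$$\beta=C_2(I\tau)^{1/d},\qquad J=\lfloor c_2S/\beta^2\rfloor,\qquad\ell_k=2^k/\beta\quad(k\in\mathbb Z). \tag{12}$$

We take $C_2\ge1$ large, then $c_2\le1$ small, and then $t$ large. With these choices $ct/\tau\le J\le t$, and $\ell_J\ge1$ because $I\le\log K$. It suffices to prove the theorem with $R=2^J$. Constants in the rest of this subsection do not depend on $C_2$ or $c_2$.

*The rough field.* Fix a smooth cutoff $\zeta$, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. For $0\le k\le J$, $z\in\mathbb Z^d$ and each monomial $\omega$ of degree one or two, define

$$b_{k,z,\omega}(x)=2^k(\nabla(\zeta\omega))(x/\ell_k-z),\qquad v=\sum\xi_{k,z,\omega}b_{k,z,\omega},$$

where the $\xi$'s are independent and uniform on $[-\frac12,\frac12]$. The sum is locally finite. The field $v$ is a gradient, and

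$$|v|\le C_12^J,\qquad\|\nabla v\|\le C\beta J,\qquad\mathbb E\|v(i)-v(i')\|^2\le C\beta^2J\quad(i\sim i'). \tag{13}$$

For any point $y$, level $j$, vector $e$ and symmetric matrix $H$, some combination $h$ of level-$j$ basis fields satisfies

$$h(x)=e+H(x-y)\ \text{ if }|x-y|\le\ell_j,\qquad h(x)=0\ \text{ if }|x-y|\ge4\ell_j, \tag{14}$$

and has coefficient norm at most $C(2^{-j}\|e\|+\|H\|/\beta)$. To see this, take $z$ nearest to $y/\ell_j$ and write the affine field as the gradient of a quadratic.

*The coarse field.* Let $h_0=\lceil4/\eta\rceil$ and $\ell_*=\lceil4(1+C_1)h_0\ell_J\rceil$. Tile $\Omega$, apart from $o(N)$ pixels, by cells $Q=c_Q+[0,\ell_*]^d$ with half-integer corners. Give the cells independent labels $\theta_Q$, uniform on $\{1/h_0,\dots,1\}$ and independent of $\xi$. Let $\zeta_*$ be smooth, supported in $(0,1)^d$, and equal to one on $[\frac\eta{32d},1-\frac\eta{32d}]^d$. Put

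$$v_\theta(x)=\sum_Q\theta_Q\beta\ell_*\,(\nabla(x_1\zeta_*))\big((x-c_Q)/\ell_*\big).$$

Then $\|\nabla v_\theta\|\le C\beta$. On a central plateau of each cell, $v_\theta=\theta_Q\beta\ell_*e_1$. For large $n$ the plateaus contain all but $\eta N/4$ pixels.

*The deformation.* With $s=S/I^{1/d}$, define

$$\Phi(x)=(1+s/2)x+(sn/4)(1,\dots,1)+v_\theta(x)+v(x). \tag{15}$$

For large $n$ we have $\varphi(\Omega)\subset\Omega'$. By (12) and (13), a small $c_2$ ensures that $\mathbb E\,\mathcal S(u)\le S/4$, and that $\nabla(v_\theta+v)$ always has operator norm at most $s/4$. Thus $\Phi=\nabla F$ with $\nabla^2F\ge\mu\,\mathrm{Id}$, where $\mu=1+s/4>1$. In particular, $\Phi$ is a diffeomorphism.

**Lemma 4:** *For any two realizations of (15), the maps $\varphi,\varphi'$ are injective, and $\varphi(A)=\varphi'(A)$ implies $\varphi=\varphi'$ on $A$.*

**Proof:** Points with the same rounding differ by at most one in each coordinate. Their difference therefore has inner product at most $\|z\|^2$ with any integer vector $z$. Since $\langle\Phi(i)-\Phi(i'),i-i'\rangle\ge\mu\|i-i'\|^2$, injectivity follows.

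If $\varphi(A)=\varphi'(A)$, there is a permutation $\sigma$ of $A$ with $\varphi(i)=\varphi'(\sigma i)$. Sum over $A$ the strong convexity inequalities for $F$ from $i$ to $\sigma i$, and for $F'$ from $\sigma i$ to $i$. The function values cancel, leaving

$$\mu\sum_{i\in A}\|\sigma i-i\|^2\le\sum_{i\in A}\langle\Phi'(\sigma i)-\Phi(i),\sigma i-i\rangle\le\sum_{i\in A}\|\sigma i-i\|^2 .$$

Hence $\sigma$ is the identity. ∎

For $A\subset\Omega$, let $U_A$ be the matrix that sends $\xi$ to $(v(i))_{i\in A}$. Define

$$\Gamma_A=\mathrm{Id}+U_AU_A^T,\qquad\rho(A)=(\det\Gamma_A)^{-1/2},\qquad\rho(\emptyset)=1 .$$

We use the following theorem [8]: if a random vector has independent coordinates with densities at most one, then its orthogonal projection onto any $k$-dimensional subspace has density at most $2^{k/2}$. Add to $U_A\xi$ an independent vector uniform on $[-\frac12,\frac12]^{d|A|}$. The sum is $\Gamma_A^{1/2}$ times such a projection, so its density is at most $2^{d|A|/2}\rho(A)$. Integrating over a cube of side two gives, for every $z$,

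$$\Pr(|U_A\xi-z|\le\tfrac12)\le8^{d|A|/2}\rho(A). \tag{16}$$

The main estimate controls the effect of adding a pixel to $A$.

**Lemma 5:** *Let $\sigma_J=\sum_{g=0}^{J+1}(1+g)^{-d/2}$. For every $A\subset\Omega$,*

$$\sum_{x\in\Omega\setminus A}\frac{\rho(A\cup\{x\})}{\rho(A)}\le CN2^{-dJ}+C\beta^{-d}\sigma_J|A|. \tag{17}$$

**Proof:** The ratio equals $(\det\Sigma)^{-1/2}$, where $\Sigma$ is the $d\times d$ Schur complement of $\Gamma_A$ in $\Gamma_{A\cup\{x\}}$. For a unit vector $e$,

$$e^T\Sigma e=\min_z\big\{1+\|z\|^2+\|U_A^Tz+U_{\{x\}}^Te\|^2\big\}.$$

The ratio is therefore at most one. Suppose that, for every unit $e$, some combination of basis fields vanishes on $A$, equals $e$ at $x$, and has coefficient norm at most $\alpha$. Its coefficient vector has inner product one with $U_A^Tz+U_{\{x\}}^Te$. Hence $\Sigma\ge\alpha^{-2}\mathrm{Id}$, and the ratio is at most $\alpha^d$.

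*Near and far pixels.* At most $(3a)^d$ other lattice points lie within distance $a$ of a lattice point. The pixels with $\mathrm{dist}(x,A)<\ell_2$ thus contribute at most $C\beta^{-d}|A|$. If $\mathrm{dist}(x,A)\ge\ell_{k+2}$ with $0\le k\le J$, then (14) with $y=x$, $j=k$ and $H=0$ bounds the ratio by $C2^{-dk}$. The pixels with $\mathrm{dist}(x,A)\ge\ell_{J+2}$ thus contribute at most $CN2^{-dJ}$.

*Intermediate pixels.* Put $A_k=A$ for $k<0$. For $k\ge0$, let $A_k$ be a maximal subset of $A_{k-1}$ with pairwise distances greater than $\ell_k$. Every point of $A$ is within $2\ell_k$ of $A_k$.

Call an integer $j$ *quiet at* $y$ if $0\le j\le J$ and no $y'\in A$ satisfies $\ell_j<|y'-y|<4\ell_j$. Let $g(y,k)$ be the distance from $k$ to the nearest integer that is not quiet at $y$.

Suppose $\ell_{k+2}\le\mathrm{dist}(x,A)<\ell_{k+3}$ with $0\le k<J$. Choose $y\in A_k$ with $\ell_{k+2}\le|x-y|\le\ell_{k+4}$, and write $g=g(y,k)$. We claim that

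$$\rho(A\cup\{x\})/\rho(A)\le C2^{-dk}(1+g)^{-d/2}. \tag{18}$$

For $g<5$ this was shown above. For $g\ge5$, choose a symmetric $H$ with $H(x-y)=e$ and $\|H\|\le C/\ell_k$. Let $h_j$ be the level-$j$ field (14) that equals $H(\cdot-y)$ near $y$, and put

$$h=\frac1{g-4}\Big(\sum_{j=k+4}^{k+g-1}h_j-\sum_{j=k-g+5}^{k}h_j\Big).$$

Each sum has $g-4$ terms. At $x$, the terms of the first sum equal $e$ and those of the second vanish. By quietness, each point of $A$ is either within $\ell_{k-g+1}$ of $y$, where the sums cancel, or at least $4\ell_{k+g-1}$ away, where all terms vanish. Each $h_j$ has coefficient norm at most $C2^{-k}$, and distinct levels use distinct coefficients. So $h$ has coefficient norm at most $C2^{-k}(g-4)^{-1/2}$, which proves (18).

At most $C2^{dk}\beta^{-d}$ pixels are assigned to each pair $(y,k)$. It remains to show that

$$\sum_{k=0}^J\sum_{y\in A_k}(1+g(y,k))^{-d/2}\le C\sigma_J|A|. \tag{19}$$

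For fixed $y\in A_0$, the levels $k\le J$ with $y\in A_k$ form an interval starting at zero. If $\nu(y)$ of them are not quiet at $y$, then $y$ contributes at most $2\sigma_J(\nu(y)+2)$. Moreover $\sum_y\nu(y)=\sum_{j=0}^J|E_j|$, where $E_j$ is the set of $y\in A_j$ at which $j$ is not quiet.

For $y\in E_j$, take $y'\in A$ with $\ell_j<|y'-y|<4\ell_j$, and then $y''\in A_{j-2}$ within $\ell_j/2$ of $y'$. We have $0<|y''-y|<5\ell_j<\ell_{j+3}$, so one of $y,y''$ belongs to $A_{j-2}\setminus A_{j+3}$. Since $A_j$ is $\ell_j$-separated, each point is obtained in this way from at most $11^d$ choices of $y$. Consequently

$$\sum_j|E_j|\le11^d\sum_j(|A_{j-2}|-|A_{j+3}|)\le5\cdot11^d|A|,$$

which proves (19). ∎

**Proof of Theorem 2:** Let $\Pr_0$ be the law under which all pixels of both images are independent, with marginals $p$ and $q$. The likelihood ratio of (3) with respect to $\Pr_0$ is

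$$W_u=\prod_i\big(1+\kappa(Y_i,X_{\varphi(i)})\big),\qquad\kappa(a,b)=\frac{\Delta(a,b)}{q(a)p(b)} .$$

The kernel $\kappa$ has mean zero in each argument. Expand $W_uW_{u'}$ over pairs of subsets $A,A'\subset\Omega$. A term has mean zero unless $A=A'$ and $\varphi(A)=\varphi'(A)$, since otherwise some pixel occurs in exactly one factor. By Lemma 4,

$$\mathbb E_0W_uW_{u'}=\sum_A(\chi^2)^{|A|}\mathbf 1[\varphi=\varphi'\text{ on }A].$$

Fix $\theta$, and let $W_\theta=\mathbb E_\xi W_u$. Averaging over two independent rough fields and using (16) gives

$$\mathbb E_0W_\theta^2\le\sum_{j\ge0}z^j\rho_j,\qquad z=8^{d/2}\chi^2,\qquad\rho_j=\sum_{|A|=j}\rho(A).$$

Lemma 5 gives $(j+1)\rho_{j+1}\le(\alpha_0+\alpha_1j)\rho_j$, with $\alpha_0=CN2^{-dJ}$ and $\alpha_1=C\beta^{-d}\sigma_J$. Since $\sigma_J\le C\tau$, (4) and (12) give $z\alpha_1\le1/2$ for large $C_2$. Therefore

$$\mathbb E_0W_\theta^2\le(1-z\alpha_1)^{-\alpha_0/\alpha_1}\le\exp(CIN2^{-dJ}).$$

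The labels are independent, so their mutual informations with the data satisfy

$$\sum_QI(\theta_Q;X,Y)\le I(\theta;X,Y)\le\mathbb E_\theta\,\mathrm{KL}(\Pr\nolimits_\theta\|\Pr\nolimits_0)\le\mathbb E_\theta\log\mathbb E_0W_\theta^2\le CIN2^{-dJ}.$$

There are at least $cN\beta^d2^{-dJ}$ cells. The average of $I(\theta_Q;X,Y)$ is thus at most $CI/\beta^d$, which is at most $\eta^2/8$ for large $C_2$.

Consider a pixel $i$ on the plateau of $Q$. The possible values of $v_\theta(i)$ are at least $4(1+C_1)2^J$ apart, while $|v(i)|\le C_12^J$. Given $\hat u(i)$, at most one label is therefore compatible with $|\hat u(i)-u(i)|\le2^J$. By Pinsker's inequality, this event has probability at most

$$1/h_0+\sqrt{I(\theta_Q;X,Y)/2}.$$

Averaging, and counting all pixels off the plateaus as successes, bounds the expected fraction of successes by $3\eta/4$. By Markov's inequality, $u\in\Lambda(S)$ with probability at least $3/4$. Hence some realization in $\Lambda(S)$ has expected fraction at most $\eta$. ∎

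The logarithm for $d=2$ enters only through $\sigma_J$, which is bounded in every higher dimension.

### 2.5 Convergence of the Bayesian posterior

We return to the model of [17], with the unsmoothed histogram as density estimator. Given a prior $\pi$, substituting the estimated conditional density for the likelihood gives

$$\hat\Pi(du\mid X,Y)\ \propto\ \pi(du)\prod_i\hat P_u(Y_i\mid X_{\varphi_u(i)})\ \propto\ \pi(du)\,e^{N\cdot EMI(u)}. \tag{20}$$

This posterior uses no windows and no pyramid. The prior may be, for example, a thin-plate prior of any strength restricted to $\Lambda(S)$.

**Theorem 3:** *Fix $S\ge0$, $\delta>0$, $I_0>0$ and $0<\eta<1$. Let $\pi$ be any prior on $\Lambda(S)$, possibly depending on $n$. Draw $u$ from $\pi$, the images from (3), and $u'$ from (20).*

*(i) For every $P$, with high probability $|\hat P_{u'}-P|\le\delta$. In particular, $EMI(u')\to I(P)$ in probability.*

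*(ii) If $P$ is regular and $I(P)\ge I_0$, then with high probability $|u'(i)-u(i)|\le C\exp(CS/I_0^{2/d})$ at all but $\eta N$ pixels.*

*(iii) If $P$ is fixed and has positive entries, and $\Pi$ is the posterior formed with the true likelihood, then $\mathbb E\,\mathrm{KL}(\hat\Pi\|\Pi)=o(N)$.*

**Proof:** Let $\mathcal Z$ and $\hat{\mathcal Z}$ be the integrals against $\pi$ of the true and the estimated likelihoods. The conditional histogram maximizes the likelihood for each field, so $\mathcal Z\le\hat{\mathcal Z}$. The joint law of $(u',X,Y)$ is therefore bounded above by

$$\pi(du')\prod_jp(X_j)\prod_i\hat P_{u'}(Y_i\mid X_{\varphi_{u'}(i)}).$$

There are at most $(N+1)^{K^2}$ conditional histograms. Each of them, together with $p$, defines a joint law $P'$. Splitting according to the histogram gives, for every event $\mathcal E$ concerning $(u',X,Y)$,

$$\Pr(\mathcal E)\le(N+1)^{K^2}\sup_{u'\in\Lambda(S),\,P'}\Pr\nolimits_{u',P'}\big((u',X,Y)\in\mathcal E\big). \tag{21}$$

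(i) Take $\tilde P$ from Corollary 1 with accuracy $\delta/3$. Under $\Pr_{u',P'}$, both $\tilde P$ and $\hat P_{u'}$ are within $\delta/3$ of $P'$ with high probability, the latter by Hoeffding's inequality for independent blocks. By (21), the posterior sample satisfies $|\hat P_{u'}-\tilde P|\le2\delta/3$ with high probability. Under the true law we also have $|\tilde P-P|\le\delta/3$.

(ii) Take $\hat u$ from Theorem 1 with parameters $\eta/2$, $p_0/2$, $I_0/2$, and let $R$ be its error bound. By uniform continuity, choose $\delta'$ so that every $P'$ within $2\delta'$ of $P$ meets these hypotheses. Let $\mathcal E$ be the event that $|\hat P_{u'}-P|\le\delta'$ and that $|\hat u-u'|>R$ at more than $\eta N/2$ pixels.

Under $\Pr_{u',P'}$, the first condition is exponentially unlikely if $|P'-P|>2\delta'$. Otherwise the second is exponentially unlikely, by Theorem 1. By (21) and (i), with high probability $u'$ is within $R$ of $\hat u$ at all but $\eta N/2$ pixels. The same holds for $u$, and the triangle inequality gives the claim.

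(iii) Since $\mathcal Z\le\hat{\mathcal Z}$,

$$\frac1N\log\frac{d\hat\Pi}{d\Pi}(u')\le\sum_{a,b}\hat P_{u'}(a,b)\log\frac{\hat P_{u'}(a\mid b)}{P(a\mid b)} .$$

The right side is a bounded continuous function of $\hat P_{u'}$ that vanishes at $P$. Take expectations and use (i). ∎

## 3 Examples

Two examples show that the sample in Theorem 3 cannot be replaced by the MAP estimate. Let $K=2$ and $m=3n$. Let $P_\varrho$ have uniform marginals and agreement probability $(1+\varrho)/2$, where $0<\varrho<1$. Consider the family $\mathcal A$ of $2^N$ deformations

$$\Phi(i)=2i-(\tfrac12\pm s)e_1,$$

with one sign for each pixel. Each fixed pixel chooses between two adjacent moving pixels, and these pairs are disjoint. The strain is at most $4ds^2$, so for any $S>0$ we have $\mathcal A\subset\Lambda(S)$ once $s$ is small.

### 3.1 The MAP estimate can overstate the mutual information

Take the uniform prior on $\mathcal A$, so that the MAP estimate maximizes $EMI$. At each pixel, choose a site that agrees with $Y_i$ whenever there is one. Disagreement then has probability $(1-\varrho)/4$, and the joint histogram converges to $P_{(1+\varrho)/2}$. As $\varrho\to0$, the maximum of $EMI$ remains asymptotically above $0.13$ nats, while the true mutual information tends to zero. By Theorem 3(i), a posterior sample returns the true value.

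### 3.2 The MAP estimate can misregister every pixel

Now spread half of the prior uniformly over $\mathcal A$, and put the other half on the translation $u_0=(2n,\dots,2n)$. Suppose the truth lies in $\mathcal A$.

For each $(a,b)$, with high probability a positive fraction of pixels have $Y_i=a$ and both available sites equal to $b$. Hence every field in $\mathcal A$ has $EMI\le\log2-c_\varrho$, for some $c_\varrho>0$. Its weight $\pi(u)e^{N\cdot EMI(u)}$ is at most $\frac12e^{-c_\varrho N}$, whereas that of $u_0$ is at least $\frac12$. The MAP estimate is therefore $u_0$, which is wrong by at least $n$ at every pixel. By Theorem 3(ii), a posterior sample has bounded error at all but $\eta N$ pixels.

## 4 Conclusion

For i.i.d. images and deformations of bounded strain and multiplicity, we have shown that i) any positive mutual information permits registration of most pixels to a bounded error in polynomial time, ii) under the hypotheses of Theorem 2, the logarithm of the best possible error has order $S/I^{2/d}$, up to a logarithmic factor in 2D, whether or not the likelihood is known, iii) the joint distribution of intensities can be estimated consistently, and iv) with a correctly specified prior, the histogram posterior is consistent in the sense of Theorem 3 with no bound on the number of configurations.

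The results are asymptotic, and the algorithm has not been designed for practical speed. We have not closed the logarithmic gap in 2D. The lower bound uses a magnification, and we have not proved it for images of equal size. Extending the error law to spatially correlated images is the natural next question.
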